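# Approximate Verification of Lipschitz Networks with No Margin Condition and at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wicker, Ruan, Huang and Kwiatkowska showed that the maximum safe radius and the feature robustness of a Lipschitz network with $n$ input dimensions can be estimated within $\epsilon$ on a grid of order $\epsilon^{-n}$ points, provided that every grid point is classified with a sufficient margin. We remove the margin condition and determine the cost of the problem. Our lower and upper bounds on the radius are valid for every Lipschitz network and every input. When the input and the confidence threshold are perturbed at random, by arbitrarily small amounts, the Euclidean bounds come within $\epsilon$ of each other after $O(\epsilon^{-(n-1)/2})$ evaluations with high probability. This is less than the square root of the grid size, and it needs no assumption of smoothness, curvature or growth. We find the optimal exponent for every $L_k$ distance. For $L_1$, $L_2$ and $L_\infty$, our complexity bound is optimal in all parameters up to a factor $C^n$, even among randomised algorithms that supply no certificate. For feature robustness, $n$ can be replaced in the exponent by the size of the largest feature.

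## 1. Introduction

A small change to an input can alter the decision of a neural network [2]. Two measures of resistance to such changes were studied by Wu et al. [1]. The *maximum safe radius* is the distance from the input to the nearest adversarial example, sought within a radius $d$. *Feature robustness* is the corresponding value when an opponent chooses which features may be changed.

The main result of [1] (Theorems 1 and 2 and Corollary 1 there) reduces both quantities to games on a grid of spacing $\tau$. It bounds the error by $\delta=\frac12n^{1/k}\tau$ in the $L_k$ distance, provided that every grid point has confidence margin at least $\hbar\delta$, where $\hbar$ is a Lipschitz constant for differences of confidences.

This result has two limitations. First, the margin condition fails near a decision boundary. If it holds strictly, then the class is constant on each closed grid cell, and hence on the connected ball of radius $d-\delta$ that the cells cover. Second, accuracy $\epsilon$ requires of order $(d/\epsilon)^n$ grid points.

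Later work on certified Lipschitz optimisation expresses the cost on a given function as an integral [3, 4]. That integral is again of order $\epsilon^{-n}$ in the worst case. Smaller exponents have been derived from assumptions on growth near the optimum [5, 6], which a black-box verifier cannot check.

In this paper we obtain a smaller exponent for all Lipschitz networks and prove that it is optimal. The exponent is

$$
\beta_k=\begin{cases}(n-1)/2, & 1<k\le 2,\\ (n-1)(1-1/k), & 2\le k<\infty,\\ n-1, & k\in\{1,\infty\}.\end{cases}
$$

We analyse a procedure that refines the grid of [1] only where the decision is in doubt. Its bounds are always valid (Theorem 1). Its cost is controlled by a condition number, and is of order $\epsilon^{-(n-1)}$ at every well-conditioned input and $\epsilon^{-\beta_k}$ at a typical one (Theorem 2).

The condition number disappears if the confidence threshold is also random. Draw the input from a cube of radius $\nu$ and the threshold from an interval of length $\sigma$. For the Euclidean distance and $\epsilon\le\nu$, with probability at least $1-\eta$ the procedure uses at most

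$$
\Big(\frac{C\hbar d}{\eta\sigma}\Big)^{n}\Big(\frac{d}{\sqrt{\epsilon\nu}}\Big)^{n-1}
$$

evaluations, where $C$ is an absolute constant. After $Q$ evaluations the error is therefore of order $Q^{-2/(n-1)}$, against $Q^{-1/n}$ for the grid. Theorem 4 shows that only the constant $C$ can be improved. It also shows that, at a fixed threshold, no bound holds uniformly over networks.

Section 2 fixes notation and Section 3 states the two problems. Section 4 gives the procedure, its guarantees and its complexity, and Section 5 proves optimality. Related work is discussed in Section 6, and Section 7 concludes.

## 2. Preliminaries

Let $N(x,c)$ be the confidence of a network in class $c$ at an input $x\in\mathrm D=[0,1]^n$, where $n\ge2$. For a target class $c$, the *margin function* is

$$f(x)=\max_{c'\ne c}N(x,c')-N(x,c).$$

For non-targeted safety we take $c$ to be the original class and reverse the sign. In both cases, counting ties as adversarial, $x$ is adversarial when $f(x)\le0$. A *query* is one evaluation of the network. The letter $C$ denotes absolute constants, which may change from line to line.

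### 2.1 Distance Metric and Lipschitz Continuity

Fix $1\le k\le\infty$. Write $\|\cdot\|$ for the $L_k$ norm, $K$ for its unit ball, and $\omega=\operatorname{vol}K$. If each $N(\cdot,c)$ has Lipschitz constant $\hbar_c$, then $f$ has Lipschitz constant $\hbar=\max_{c'\neq c}(\hbar_c+\hbar_{c'})$. This is the only property of $f$ that our theorems use.

We extend $f$ to $\mathbb R^n$ by clipping each coordinate to $[0,1]$. Clipping does not increase distances. It therefore preserves the Lipschitz constant, and also the distance from any point of $\mathrm D$ to any sublevel set of $f$.

For $1<k<\infty$, put $q=\max\{2,k\}$ and $a_k=\min\{1,k-1\}$. For all $w,w'\in\mathbb R^n$,

$$
\Big\|\frac{w+w'}2\Big\|^q+a_k\Big\|\frac{w-w'}2\Big\|^q\le\frac{\|w\|^q+\|w'\|^q}{2}.\tag{1}
$$

This is due to Clarkson [7] for $k\ge2$; for $k\le2$ see Ball, Carlen and Lieb [8]. For $x>0$ define

$$
\theta(x)=\min\{1,(x/a_k)^{1/q}\}\quad(1<k<\infty),\qquad \theta(x)=1\quad(k\in\{1,\infty\}).
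$$

The function $\theta$ is non-decreasing, and satisfies

$$
\theta(x)\ge\min\{1,x\},\qquad \theta(ax)\le\sqrt a\,\theta(x)\quad(a\ge1).\tag{2}
$$

### 2.2 Input Manipulations

A *cube of radius* $\rho$ is a closed axis-parallel cube of side $2\rho n^{-1/k}$, so that its points lie within distance $\rho$ of its centre. Since $K$ is contained in the $L_1$ ball of radius $n^{1-1/k}$, we have $\omega\le(2en^{-1/k})^n$. Hence

$$
\operatorname{vol}(\text{cube of radius }\rho)\ge e^{-n}\omega\rho^n.\tag{3}
$$

Changing the coordinates of an input $\alpha$ by multiples of $\tau$ produces the *$\tau$-grid* $\alpha+\tau\mathbb Z^n$. The *cell* of a grid point is the cube of side $\tau$ centred there. Its radius is $\frac12n^{1/k}\tau$.

### 2.3 Feature-Based Partitioning

A set $\Lambda$ of *features* partitions the input dimensions into sets $P_\lambda$ of sizes $n_\lambda$. We assume that $n_\lambda\ge2$; a feature of size one can be padded with a dummy coordinate. The *slice* of $\lambda$ through $\alpha$ consists of the inputs that agree with $\alpha$ outside $P_\lambda$.

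## 3. Problem Statement

### 3.1 The Maximum Safe Radius Problem

**Definition 1 (Maximum Safe Radius).** Fix $d>0$. For a *threshold* $t\in\mathbb R$ and a point $\alpha\in\mathbb R^n$, let

$$Z_t=\{x: f(x)\le t\},\qquad \mathtt{MSR}_t(\alpha)=\min\{d,\operatorname{dist}(\alpha,Z_t)\}.$$

The problem of [1] is the case $t=0$, with values above $d$ reported as $d$. A positive threshold also treats narrowly correct decisions as unsafe, so lower bounds obtained with it remain valid for $t=0$. A negative threshold asks for confident misclassification, so upper bounds remain valid. The radius is non-increasing in $t$, is $1$-Lipschitz in $\alpha$, and is jointly lower semicontinuous.

**Definition 2 (Condition Number).** The *condition number* at $(\alpha,t)$ is

$$
\mu(\alpha,t)=\sup_{\delta>0}\frac{\mathtt{MSR}_{t-\hbar\delta}(\alpha)-\mathtt{MSR}_{t+\hbar\delta}(\alpha)}{2\delta}.
$$

The supremum may be taken over rational $\delta$, so $\mu$ is Borel. Informally, $\mu$ measures how fast the nearest adversarial example moves when the threshold changes. Unlike the margin condition, a bound on $\mu$ allows the decision boundary to cross the neighbourhood. Moreover, such a bound holds at most thresholds.

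**Lemma 1.** *For every $\alpha$ and $m>0$, the set $\{t:\mu(\alpha,t)>m\}$ has measure at most $3\hbar d/m$.*

*Proof.* This is the Hardy–Littlewood covering argument. Each point of the set is the centre of an open interval, of some length $2\hbar\delta$, across which the radius drops by more than $2m\delta$. Cover a compact subset by finitely many such intervals, and select disjoint ones whose threefold dilates cover it. The drops across disjoint intervals sum to at most $d$. The selected intervals therefore have total length at most $\hbar d/m$. ∎

**Example 1.** Suppose that $f$ is affine on each simplex of a triangulation of $\mathrm D$, as is the margin between the logits of a ReLU network. Suppose also that $|f|\ge2a>0$ at all vertices. Then $\mu(\alpha,0)\le\hbar\max\{d,n^{1/k}\}/a$ for every $\alpha\in\mathrm D$.

To see this, put $r=\hbar\delta$ and first let $r\le a$. A point with $|f|\le r$ lies in a simplex that has a vertex with $f\le-2a$. Moving a distance of at most $2rn^{1/k}/a$ towards that vertex reaches $Z_{-r}$. For $r>a$, bound the numerator in Definition 2 by $d$.

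**Definition 3 (Perturbation Model).** Let $U\subseteq\mathrm D$ be any cube of radius $\nu\in(0,d]$, with centre $\alpha_0$. Let $I$ be any interval of length $\sigma\in(0,\hbar d]$. A *random input* is uniform on $U$, and a *random threshold* is uniform on $I$ and independent of the input. We write $\kappa=\hbar d/\sigma\ge1$.

The network, $U$ and $I$ may all be chosen adversarially, before the draw.

### 3.2 The Feature Robustness Problem

**Definition 4 (Feature Robustness).** A play starts at $\alpha\in\mathrm D$ and ends when the current input lies in $Z_t$. In each round, Player I names a feature. Player II then moves within that feature to another input in the $d$-neighbourhood of $\alpha$, and pays the distance moved. The payoff to Player I is the total payment capped at $d$, and is $d$ if the play never ends. The value of the game is $\mathtt{FR}_t(\alpha)$.

This is the recursion in [1, Definition 11], written as a game. We do not treat the variant that allows Player II only one atomic manipulation per round.

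Let $\mathtt{MSR}^\lambda_t(\alpha)$ be the maximum safe radius within the slice of $\lambda$. The maximum of these radii is mentioned in [1] as a simpler version of feature robustness. In fact the two coincide.

**Lemma 2.** $\mathtt{FR}_t(\alpha)=\max_{\lambda\in\Lambda}\mathtt{MSR}_t^\lambda(\alpha)$.

*Proof.* Both sides vanish if $\alpha\in Z_t$, so assume otherwise. If Player I always names $\lambda$, then the play stays in one slice. By the triangle inequality, the payoff is at least $\mathtt{MSR}_t^\lambda(\alpha)$.

Conversely, the payoff never exceeds $d$. If the maximum is less than $d$, then Player II answers the first feature named by moving to a nearest point of $Z_t$ in its slice. This ends the play at a cost no greater than the maximum. ∎

## 4. An Anytime Approximate Verification Approach

### 4.1 Problem Solving by Grid Refinement

Fix $\alpha\in\mathrm D$ and $t$. At level $j\ge0$ we use the $\tau_j$-grid, where $\delta_j=3^{-j}d$ and $\tau_j=2n^{-1/k}\delta_j$. Its cells have radius $\delta_j$. The cell of $x$ is the union of the cells of its $3^n$ *children* $x+\tau_{j+1}\{-1,0,1\}^n$.

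**Algorithm 1.** Let $G_0$ be the set of $\tau_0$-grid points within distance $2d$ of $\alpha$, and put $\mathsf u_{-1}=d$. For $j=0,1,\dots$ perform the following steps, with $\min\emptyset=\infty$.

1. Query every point of $G_j$, and set $\mathsf u_j=\min\big\{\mathsf u_{j-1},\ \min\{\|x-\alpha\|:x\in G_j\cap Z_t\}\big\}$.
2. Keep the points $A_j=\{x\in G_j: f(x)\le t+\hbar\delta_j,\ \|x-\alpha\|<\mathsf u_j+\delta_j\}$.
3. Report $\mathsf u_j$ and $\mathsf l_j=\min\big\{\mathsf u_j,\ \min_{x\in A_j}\|x-\alpha\|-\delta_j\big\}$.
4. Let $G_{j+1}$ consist of the children of the points of $A_j$.

Let $Q(\epsilon)$ be the number of queries made up to the first level with $\mathsf u_j-\mathsf l_j\le\epsilon$. The algorithm does not need to know $\mu$, $\nu$ or $\sigma$.

### 4.2 Safety Guarantees

**Lemma 3.** *Every $y\in Z_t$ with $\|y-\alpha\|<\mathsf u_{j-1}$ lies in the cell of some $x\in G_j$. If also $\|y-\alpha\|<\mathsf u_j$, then $x\in A_j$.*

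*Proof.* The first assertion holds for $j=0$ by the choice of $G_0$. At any level it implies the second, because $f(x)\le f(y)+\hbar\delta_j$ and $\|x-\alpha\|\le\|y-\alpha\|+\delta_j$. The second assertion at level $j$ implies the first at level $j+1$. ∎

**Theorem 1.** *For every Lipschitz network, input, threshold and level $j$,*

$$
\mathtt{MSR}_{t+\hbar\delta_j}(\alpha)-\delta_j\ \le\ \mathsf l_j\ \le\ \mathtt{MSR}_t(\alpha)\ \le\ \mathsf u_j\ \le\ \mathtt{MSR}_{t-\hbar\delta_j}(\alpha)+\delta_j .
$$

*If no point of $A_j$ has $f>t$, then $\mathsf u_j-\mathsf l_j\le\delta_j=\frac12n^{1/k}\tau_j$.*

*Proof.* The third inequality holds because $\mathsf u_j$ is either $d$ or the distance to a point of $Z_t$. The first follows from the third and from $A_j\subseteq Z_{t+\hbar\delta_j}$.

The second is immediate if $\mathtt{MSR}_t(\alpha)=\mathsf u_j$. Otherwise, by Lemma 3, a nearest point $y\in Z_t$ lies in the cell of some $x\in A_j$. Then $\mathsf l_j\le\|x-\alpha\|-\delta_j\le\|y-\alpha\|$.

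The fourth is immediate if $\mathtt{MSR}_{t-\hbar\delta_j}(\alpha)\ge\mathsf u_{j-1}$. Otherwise, a nearest point $y\in Z_{t-\hbar\delta_j}$ lies in the cell of some $x\in G_j$. Then $f(x)\le t$, so $\mathsf u_j\le\|y-\alpha\|+\delta_j$.

Finally, if $A_j\subseteq Z_t$, then $\|x-\alpha\|\ge\mathsf u_j$ for every $x\in A_j$. ∎

The last assertion is the error bound of [1, Theorem 1], whose margin condition serves to exclude grid points with $0<f\le\hbar\delta_j$. The displayed inequalities hold without any such condition.

### 4.3 Complexity of the Problem

Dividing $f$, $t$ and $\sigma$ by $\hbar$ changes neither $\mu$ nor $\kappa$. We therefore take $\hbar=1$ in the lemmas and proofs of this subsection. We count cells by volume, starting with a bound for subsets of a thin shell.

**Lemma 4.** *Let $W\subseteq\mathbb R^n$ be a Borel set of diameter at most $\rho$, on which the norm varies by at most $\ell$. Then $\operatorname{vol}W\le2^n\omega\,\ell\rho^{n-1}$.*

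*Proof.* We may assume that $\ell,\rho>0$ and $0\notin W$. For each integer $0\le i\le\rho/\ell$, apply the map $w\mapsto w+i\ell w/\|w\|$. In polar coordinates for the norm, the volume element has radial part $r^{n-1}dr$, so these maps do not decrease volume. The images of $W$ lie in shells with disjoint interiors, and all of them lie in one ball of radius $2\rho$. There are at least $\rho/\ell$ images, so $(\rho/\ell)\operatorname{vol}W\le\omega(2\rho)^n$. ∎

Fix $m\ge1$ and a level $j$. Put $\delta=\delta_j$ and $h=7m\delta$. For $\alpha\in\mathbb R^n$ with $\mu(\alpha,t)\le m$, define

$$
S(\alpha,t)=\{y: f(y)\le t+2\delta,\ \|y-\alpha\|\le\mathtt{MSR}_{t-2\delta}(\alpha)+3\delta\}.
$$

When $\mu(\alpha,t)>m$, put $S(\alpha,t)=\emptyset$.

Let $X_j=|A_j|\,\mathbf 1\{\mu(\alpha,t)\le m\}$. When $\mu\le m$, Theorem 1 shows that the cells of the points of $A_j$ lie in $S(\alpha,t)$. Hence, by (3),

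$$
X_j\le \frac{e^n\operatorname{vol}S(\alpha,t)}{\omega\delta^n}.\tag{4}
$$

Also, $\mu\le m$ gives $\mathtt{MSR}_{t-2\delta}-\mathtt{MSR}_{t+2\delta}\le4m\delta$. So every $y\in S(\alpha,t)$ satisfies

$$
\mathtt{MSR}_{t+2\delta}(\alpha)\le\|y-\alpha\|\le\min\{4d,\ \mathtt{MSR}_{t+2\delta}(\alpha)+h\}.\tag{5}
$$

Thus $S(\alpha,t)$ lies in a thin shell, which it may fill for a particular $\alpha$. To show that this is rare, we group the segments from $\alpha$ to $y\in S(\alpha,t)$ by a point $\gamma$ a fraction $s$ of the way along them. Segments that share this point turn out to be nearly parallel.

Put $s=\nu/(4d)\le1/4$, and define

$$
W(\gamma,t)=\{w:\ \gamma+(1-s)w\in S(\gamma-sw,t)\},\qquad R_t(\gamma)=\min\{4d,\operatorname{dist}(\gamma,Z_t)\}.
$$

**Lemma 5.** *For all $\gamma$ and $t$:*

1. *the diameter of $W(\gamma,t)$ is at most $12d\,\theta(h/\nu)$;*
2. *the norm varies on $W(\gamma,t)$ by at most $2h$;*
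3. *it also varies by at most $\ell(\gamma,t)=2\big(R_{t-2\delta}(\gamma)-R_{t+2\delta}(\gamma)+3\delta\big)$.*

*Proof.* Take $w,w'\in W(\gamma,t)$ with $\|w\|\le\|w'\|=b$. By (5), $b\le4d$. The point $y=\gamma+(1-s)w$ lies in $Z_{t+2\delta}$. Compare it with the starting point $\alpha'=\gamma-sw'$ of the other segment. Applying (5) to that segment gives

$$
\|(1-s)w+sw'\|=\|y-\alpha'\|\ge\mathtt{MSR}_{t+2\delta}(\alpha')\ge b-h.\tag{6}
$$

The triangle inequality now gives $(1-s)(b-\|w\|)\le h$, which proves part 2.

For part 1, the diameter is at most $8d$, which suffices for $k\in\{1,\infty\}$ and whenever $\theta(h/\nu)=1$. Otherwise, write

$$(1-s)w+sw'=(1-2s)w+2s\,\frac{w+w'}2.$$

By (6), $\|(w+w')/2\|\ge b-h/(2s)$. Inequality (1) and the mean value theorem give

$$
a_k\Big\|\frac{w-w'}2\Big\|^q\le b^q-\Big\|\frac{w+w'}2\Big\|^q\le qb^{q-1}\frac h{2s}\le q(4d)^q\,\frac h\nu .
$$

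Since $q^{1/q}<3/2$, part 1 follows.

For part 3, let $\alpha=\gamma-sw$. On the one hand, $(1-s)\|w\|=\|y-\gamma\|\ge R_{t+2\delta}(\gamma)$. On the other hand, the definition of $S(\alpha,t)$ gives

$$
\operatorname{dist}(\gamma,Z_{t-2\delta})\ge\mathtt{MSR}_{t-2\delta}(\alpha)-s\|w\|\ge(1-s)\|w\|-3\delta .
$$

Together with $\|w\|\le4d$, this yields $(1-s)\|w\|\le R_{t-2\delta}(\gamma)+3\delta$. Dividing the two bounds by $1-s\ge1/2$ proves part 3. ∎

**Lemma 6.** *Let $\Phi_j=(d/\delta_j)\,\theta(7m\delta_j/\nu)$. Then:*

1. *$X_j\le C^nm\,(d/\delta_j)^{n-1}$ for every input and threshold;*
2. *$\mathbb E X_j\le C^nm\,\Phi_j^{n-1}$ for a random input and every fixed threshold;*
3. *$\mathbb EX_j\le C^n\kappa\,\Phi_j^{n-1}$ for a random input and a random threshold.*

*Proof.* By (5), Lemma 4 applies to $S(\alpha,t)-\alpha$ with $\rho=8d$ and $\ell=h$. Together with (4), this gives part 1.

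The linear map $(\alpha,y)\mapsto(\gamma,w)=(\alpha+s(y-\alpha),\,y-\alpha)$ preserves volume. If $\alpha\in U$ and $y\in S(\alpha,t)$, then $w\in W(\gamma,t)$ and $\|\gamma-\alpha_0\|\le\nu+4ds=2\nu$. Therefore

$$
\mathbb E_\alpha\operatorname{vol}S(\alpha,t)\le\frac1{\operatorname{vol}U}\int_{\alpha_0+2\nu K}\operatorname{vol}W(\gamma,t)\,d\gamma.\tag{7}
$$

By (3), $\operatorname{vol}(2\nu K)/\operatorname{vol}U\le(2e)^n$. By Lemmas 4 and 5,

$$
\operatorname{vol}W(\gamma,t)\le2^n\omega\,\big(12d\,\theta(h/\nu)\big)^{n-1}\min\{2h,\ell(\gamma,t)\}.
$$

Substituting this into (7) and (4), and using $2h=14m\delta$, gives part 2.

For part 3, fix $\gamma$. The function $t\mapsto R_t(\gamma)$ is non-increasing with values in $[0,4d]$, so

$$\int_{\mathbb R}\big(R_{t-2\delta}(\gamma)-R_{t+2\delta}(\gamma)\big)\,dt\le16\delta d.$$

It follows that $\mathbb E_t\,\ell(\gamma,t)\le32\delta d/\sigma+6\delta\le38\kappa\delta$. Averaging (7) over $t$, we may therefore replace $14m$ by $38\kappa$. ∎

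Summing these estimates over the levels, and using Lemma 1, we obtain our main result.

**Theorem 2.** *Let $f$ be the margin function of any Lipschitz network. Let $0<\epsilon\le d$ and $m\ge1$, and put*

$$B=\Big(\frac d\epsilon\,\theta\Big(\frac\epsilon\nu\Big)\Big)^{n-1}.$$

*There is an absolute constant $C$ for which the following hold.*

*(a) For every input and threshold with $\mu(\alpha,t)\le m$, we have $Q(\epsilon)\le(Cm)^n(d/\epsilon)^{n-1}$.*

*(b) For a random input and every fixed threshold, including $t=0$,*

$$\mathbb E\big[Q(\epsilon)\,\mathbf 1\{\mu(\alpha,t)\le m\}\big]\le(Cm)^nB.$$

*(c) For a random input, a random threshold and any $0<\eta<1$, with probability at least $1-\eta$,*

$$Q(\epsilon)\le\Big(\frac{C\hbar d}{\eta\sigma}\Big)^nB.$$

*Proof.* Let $J$ be the least integer with $4m\delta_J\le\epsilon$. Then $J\ge1$ and

$$\frac{\epsilon}{4m}<\delta_{J-1}\le\frac{3\epsilon}{4m}.$$

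If $\mu\le m$, Theorem 1 gives $\mathsf u_J-\mathsf l_J\le(2m+2)\delta_J\le\epsilon$. The cells of $G_0$ lie in a ball of radius $3d$, so $|G_0|\le(3e)^n$ by (3). Thus

$$
Q(\epsilon)\,\mathbf 1\{\mu\le m\}\le(3e)^n+3^n\sum_{j<J}X_j.\tag{8}
$$

Since $\sum_{j<J}(d/\delta_j)^{n-1}\le\frac32(4md/\epsilon)^{n-1}$, part (a) follows from Lemma 6(1).

By (2), we have $\Phi_{j-1}\le\Phi_j/\sqrt3$, and

$$\Phi_{J-1}\le\frac{4md}\epsilon\,\theta\Big(\frac{21\epsilon}{4\nu}\Big)\le10m\,\frac d\epsilon\,\theta\Big(\frac\epsilon\nu\Big).$$

As $n\ge2$, it follows that $\sum_{j<J}\Phi_j^{n-1}\le3(10m)^{n-1}B$. Also $B\ge1$, by (2) and $\epsilon,\nu\le d$. Part (b) now follows from (8) and Lemma 6(2).

For part (c), choose $m=6\kappa/\eta$. By Lemma 1, $\Pr[\mu>m]\le\eta/2$. By (8) and Lemma 6(3),

$$\mathbb E\big[Q(\epsilon)\,\mathbf 1\{\mu\le m\}\big]\le C^n\kappa\,m^{n-1}B.$$

By Markov's inequality, this random variable exceeds $(2\kappa/\eta)C^nm^{n-1}B$ with probability at most $\eta/2$. Since $2\kappa/\eta\le m$, we have $Q(\epsilon)\le(Cm)^nB$ outside an event of probability at most $\eta$. ∎

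For fixed $d$ and $\nu$, the quantity $B$ is of order $\epsilon^{-\beta_k}$. This yields a statement with no perturbation parameters.

**Corollary 1.** *For every Lipschitz network and every threshold $t$, almost every $\alpha\in\mathrm D$ with $\mu(\alpha,t)<\infty$ satisfies*

$$Q(\epsilon)=O\big(\epsilon^{-\beta_k}\log^2(1/\epsilon)\big)\qquad(\epsilon\to0).$$

*In particular, this holds for almost every pair $(\alpha,t)$, and, for the networks of Example 1, for almost every input at $t=0$.*

*Proof.* Partition $\mathrm D$ into finitely many cubes of radius at most $d$. On each cube, and for each integer $m\ge1$, Theorem 2(b) shows that

$$\sum_{i\ge1}i^{-2}2^{-i\beta_k}Q(2^{-i}d)\,\mathbf 1\{\mu\le m\}$$

has finite expectation. Its terms are therefore bounded almost surely. Since $Q$ is monotone in $\epsilon$, the first claim follows. The others follow from Lemma 1 with Fubini's theorem, and from Example 1. ∎

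For feature robustness, run Algorithm 1 in each slice until its bounds $\mathsf l^\lambda$ and $\mathsf u^\lambda$ differ by at most $\epsilon\in(0,d]$.

**Theorem 3.** *The interval $[\max_\lambda\mathsf l^\lambda,\ \max_\lambda\mathsf u^\lambda]$ contains $\mathtt{FR}_t(\alpha)$ and has length at most $\epsilon$. Suppose that the features are fixed before the input and threshold are drawn, and put $\nu_\lambda=\nu(n_\lambda/n)^{1/k}$. With probability at least $1-\eta$, the total number of queries is at most*

$$
\sum_{\lambda\in\Lambda}\Big(\frac{C|\Lambda|\hbar d}{\eta\sigma}\Big)^{n_\lambda}\Big(\frac d\epsilon\,\theta\Big(\frac\epsilon{\nu_\lambda}\Big)\Big)^{n_\lambda-1}.
$$

*Proof.* The first claim follows from Lemma 2 and Theorem 1. For the second, condition on the coordinates of $\alpha$ outside $P_\lambda$. The restriction of $f$ to the slice is then a fixed $\hbar$-Lipschitz function, and the remaining coordinates are uniform on a cube of radius $\nu_\lambda$. Apply Theorem 2(c) with failure probability $\eta/|\Lambda|$, and take a union bound. ∎

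For features of bounded size, this cost is polynomial in $n$. The corresponding bound in [1, Theorem 5] is exponential in $n$.

## 5. Optimality of the Bounds

We now show that no other use of the queries does substantially better. In this section, $\alpha_0$ is the centre of $\mathrm D$, and

$$
d\le\tfrac14,\qquad \nu\le d/8,\qquad 0<\epsilon\le d/40,\qquad 0<\eta\le\tfrac1{64},\qquad I\subset(-1,1).
$$

In particular, $\alpha_0+2dK\subseteq\mathrm D$. Define a function $\psi$ and a number $\vartheta$ by

$$
\psi(x)=\|x\|,\quad\vartheta=\theta(\epsilon/\nu)\quad\text{if }k\le2;\qquad\qquad \psi(x)=x_1,\quad\vartheta=\theta(\epsilon/d)\quad\text{if }k>2 .
$$

The hard networks have decision boundaries along level sets of $\psi(\cdot-\alpha_0)$. A closer adversarial example can be hidden in a translate of the set

$$
H(v,R)=\{w:\ \|w\|\le R-3\epsilon,\ \ \psi(v+w)\ge R+\psi(v)-6\epsilon\}.
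$$

**Lemma 7.** *Let $c_1=1/(16e^3)$, and let $v=\alpha-\alpha_0$ for a random input $\alpha$. With probability at least $1/2$, for all $R\in[3d/8,7d/8]$,*

$$\operatorname{vol}H(v,R)\ge V:=c_1^n\,\omega\,\epsilon\,(d\vartheta)^{n-1}.$$

*Proof.* Note that $R-5\epsilon\ge d/4$.

*Case $k>2$.* The set $H(v,R)$ contains every $w$ with $R-6\epsilon\le w_1\le R-5\epsilon$ and $\|(w_2,\dots,w_n)\|\le d\vartheta/4$. This is immediate for $k=\infty$. For finite $k$ it follows from

$$(d\vartheta/4)^k\le\epsilon(R-5\epsilon)^{k-1}\le(R-3\epsilon)^k-(R-5\epsilon)^k.$$

The unit ball in dimension $n-1$ has volume at least $\omega/2$. So these points have volume at least $\frac12\omega\epsilon(d\vartheta/4)^{n-1}\ge V$.

*Case $k\le2$.* Each variable $-\ln\big(|v_i|/(\nu n^{-1/k})\big)$ is non-negative with mean $1$. With probability at least $1/2$, their sum is at most $2n$. On this event, $\hat v=v/\|v\|$ satisfies

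$$
\prod_i|\hat v_i|\ge(e^{-2}n^{-1/k})^n\ge(2e^3)^{-n}\omega.\tag{9}
$$

Let $\Gamma$ be the cone of vectors $w$ with $w_i=a\hat v_ie^{Y_i}$, where $a>0$ and $|Y_i|\le\vartheta$. For $w\in\Gamma$, the linear functional

$$p(x)=\|w\|^{1-k}\sum_i\operatorname{sgn}(w_i)|w_i|^{k-1}x_i$$

has norm $1$ and satisfies $p(w)=\|w\|$. Write $\langle\cdot\rangle$ for the average over $i$ with weights $|\hat v_i|^k$. Jensen's inequality gives $\langle e^{(k-1)Y}\rangle\ge e^{(k-1)\langle Y\rangle}$, and Hoeffding's lemma gives $\langle e^{kY}\rangle\le e^{k\langle Y\rangle+k^2\vartheta^2/2}$. Hence

$$
p(v)=\|v\|\,\frac{\langle e^{(k-1)Y}\rangle}{\langle e^{kY}\rangle^{(k-1)/k}}\ge\|v\|\,e^{-(k-1)\vartheta^2}\ge\|v\|-\nu(k-1)\vartheta^2\ge\|v\|-\epsilon .
$$

Therefore $\|v+w\|\ge\|w\|+\|v\|-\epsilon$, and $H(v,R)$ contains every $w\in\Gamma$ with $R-4\epsilon\le\|w\|\le R-3\epsilon$. It follows that

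$$\operatorname{vol}H(v,R)\ge n\epsilon(d/4)^{n-1}\operatorname{vol}(\Gamma\cap K).$$

Finally, $\Gamma\cap K$ contains the vectors $(\hat v_iz_i)_i$ with $0<z_1\le1/2$ and $z_1\le z_i\le(1+\vartheta)z_1$ for $i\ge2$. These have volume $n^{-1}2^{-n}\vartheta^{n-1}\prod_i|\hat v_i|$. Inequality (9) completes the proof. ∎

**Theorem 4.** *Consider a randomised algorithm that is given a random input $\alpha$, a random threshold $t$, and query access to a network. Suppose that, for every two-class network with an $\hbar$-Lipschitz margin, with probability at least $1-\eta$ it makes at most $T$ queries and returns a number within $\epsilon$ of $\mathtt{MSR}_t(\alpha)$. Then, for an absolute constant $c_0>0$,*

$$
T\ge\Big(\frac{c_0\hbar d}{\eta\sigma}\Big)^n\Big(\frac{d\,\vartheta}{\epsilon}\Big)^{n-1}.
$$

*Proof.* Any $\hbar$-Lipschitz function, once truncated to a function $\bar f$ with values in $[-1,1]$, is the margin of the two-class network with confidences $(1\pm\bar f)/2$. Truncation does not change $Z_t$ for $t\in I$. So we may use arbitrary $\hbar$-Lipschitz functions, and then rescale to $\hbar=1$.

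Put $m=\kappa/(32\eta)\ge2$. Choose an interval $I'\subseteq I$ of length $d/(4m)=8\eta\sigma$. Choose $t_1$ so that $r=m(t_1-t)$ runs through $[d/2,3d/4]$ as $t$ runs through $I'$. Define

$$f_0(x)=t_1-\psi(x-\alpha_0)/m.$$

For $t\in I'$ and $v=\alpha-\alpha_0$, the maximum safe radius of $f_0$ is $R=r-\psi(v)\in[3d/8,7d/8]$.

Let $b=6\epsilon/m$. Let $\xi$ be a Poisson process on $\mathrm D$ of intensity $2/V$, independent of everything else. Define

$$
f_\xi(x)=f_0(x)-\max_{z\in\xi}\big(b-\tfrac12\|x-z\|\big)_+ ,
$$

where an empty maximum is $0$. Both $f_0$ and $f_\xi$ are $1$-Lipschitz. Every $z\in\alpha+H(v,R)$ lies in $\mathrm D$ and satisfies $f_0(z)\le t+b$. If $\xi$ contains such a point, then $f_\xi(z)\le t$, so the radius of $f_\xi$ is at most $R-3\epsilon$.

Suppose for a contradiction that $T\le V/(8\omega(2b)^n)$. With probability at least $4\eta$, we have $t\in I'$ and the conclusion of Lemma 7 holds. Fix such a pair $(\alpha,t)$, and fix the coins of the algorithm. Assume that the resulting run succeeds on $f_0$. We make two observations about $\xi$.

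- The probability that some point of $\xi$ is within $2b$ of a query of this run is at most $(2/V)\,T\omega(2b)^n\le1/4$. If there is no such point, the run on $f_\xi$ is identical.
- The probability that $\xi$ misses $\alpha+H(v,R)$ is at most $e^{-2}$.

Hence, with probability greater than $1/2$, the algorithm gives the same answer on $f_\xi$, although the two radii differ by at least $3\epsilon$. It then fails on $f_\xi$. Averaging over $\alpha$, $t$ and the coins gives

$$
\Pr[\text{failure on }f_0]+\mathbb E_\xi\Pr[\text{failure on }f_\xi]>2\eta ,
$$

contrary to the hypothesis. Thus

$$T>\frac{V}{8\omega(2b)^n}=\frac18\Big(\frac{c_1m}{12}\Big)^n\Big(\frac{d\vartheta}\epsilon\Big)^{n-1}.$$

Substituting the value of $m$ proves the theorem. ∎

For $1\le k\le2$ and for $k=\infty$, Theorems 2(c) and 4 agree in every parameter, up to a factor $C^n$. For $2<k<\infty$ they agree except that the lower bound has $d$ in place of $\nu$. In particular, the exponent $\beta_k$ is optimal for every $k$.

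The perturbation of the threshold cannot be dropped. A bound valid for all networks at $t=0$ would hold at every $t$, by shifting the margin. But the lower bound in Theorem 4 tends to infinity as $\sigma\to0$.

The same construction shows that Theorem 2(a) is sharp, so the input must also be perturbed to gain more than one power of $\epsilon$. For any $k$ and $m\ge2$, take $\psi=\|\cdot\|$ and $\alpha=\alpha_0$. Then $f_0$ has $\mu\le m$, and $H(0,R)$ is a shell of width $3\epsilon$. A deterministic algorithm that is always correct must query within $2b$ of every $z\in\alpha+H(0,R)$, since otherwise it cannot distinguish $f_0$ from $f_{\{z\}}$. By volume, this takes at least $C^{-n}m^n(d/\epsilon)^{n-1}$ queries.

## 6. Related Work

### 6.1 Verification Approaches

The closest work is [1], which supplies the two problems, the grid and the black-box model. Ruan, Huang and Kwiatkowska [9] apply Lipschitz optimisation to reachability in networks. Constraint-based methods such as Reluplex [10] read the weights of the network, so the query lower bounds of Section 5 do not apply to them.

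### 6.2 Lipschitz Optimisation

Algorithm 1 is a branch-and-bound scheme in the tradition of Piyavskii [11] and Munos [5]; our contribution is its analysis and the matching lower bound. Bachoc, Cesari and Gerchinovitz [3] characterise the cost of certified maximisation of a given function, and Zhao [4] removes the logarithmic gap in their lower bound and treats randomised algorithms. These results concern accuracy in the function value, and leave the size of the cost to the function.

Kannan and Barton [6] count the boxes near a constrained minimiser under local growth conditions. Theorem 2(c) needs no such condition. Hiding a small dent from the queries, as in Theorem 4, is a classical device [12]. To our knowledge, the bounds of Theorems 2 and 4 are new.

### 6.3 Smoothed Analysis and Nearest Points

Our perturbation model follows Spielman and Teng [13]. Lemma 1 plays a role similar to the gap estimates of Beier and Vöcking [14] for perturbed constraints. Cortild and Cartis [15] analyse descent methods after adding a random quadratic to the objective, whereas we leave the network unchanged.

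The idea of moving towards a nearest point and applying uniform convexity is due to Stechkin [16], who used it to prove that nearest points are generically unique. The change of variables in (7) is related to Minty's parametrisation of monotone sets [17]. Lemmas 5 and 6 turn these ideas into a volume bound that holds jointly in the input and the threshold. The exponent $(n-1)/2$ is familiar from the approximation of convex bodies [18]; here the adversarial region is an arbitrary sublevel set of a Lipschitz function.

## 7. Conclusion

We have given error bounds for the maximum safe radius and feature robustness problems that need no margin condition. Under small random perturbations of the input and threshold, the optimal number of queries for the maximum safe radius is of order $\epsilon^{-\beta_k}$. In the Euclidean case this is below the square root of the grid size. Feature robustness reduces to one such problem for each feature.

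The results are theoretical, and the cost of the maximum safe radius remains exponential in $n$, as Theorem 4 shows it must in this model. The exact dependence on $\nu$ for $2<k<\infty$ is left open.
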